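# Packet Loss as Exploration: A Time-Varying GP Bandit on Which X-KB-UCB Is Rate-Optimal under Lossy Gossip but Not under Perfect Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how message loss affects X-KB-UCB, a decentralized upper-confidence rule for Gaussian process (GP) bandits whose reward drifts at rate $\epsilon$. A fixed team of $N$ agents gossips in every round, and each message arrives with probability $p$. We construct an example in which regret is polynomially smaller for $0<p<1$ than for either $p=1$ or $p=0$. The example uses the kernel $\cos(x-x')$, a short prescribed initial design, a horizon of order $1/\epsilon$, and a team larger than a constant depending on $p$. On an event of probability tending to one, lossy gossip gives expected average regret $O((\epsilon/N)^{1/3})$, even without an exploration bonus. No centralized policy has a better order. With the usual logarithmic confidence schedules, perfect gossip and no gossip both give regret $\tilde\Omega(\epsilon^{1/4})$. The lower bounds hold for a class of smooth stationary kernels that includes the squared exponential kernel. For that kernel, they show that the known $\tilde O(\epsilon^{1/4})$ bound for time-varying GP-UCB with logarithmic exploration is tight up to logarithms.

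## 1 Introduction

Teams of robots and sensors often track a changing optimum over unreliable links. Anonymous (2026) model this task as a GP bandit with Markov drift, in which agents broadcast their latest arm and reward and each message may be lost. Their algorithm, X-KB-UCB, uses a cross-agent Kriging–Believer (KB) step to keep agents from repeating one another's queries. For a fixed team and the squared exponential (SE) kernel, their bound on the regret per observation is $\tilde O(\epsilon^{1/6})$.

That analysis interpolates between isolated agents and a nearly centralized team, which suggests that every delivered message helps. We show that both endpoints can be polynomially worse than the networks between them. To locate a moving maximizer, a team must measure the slope of the reward, and this requires arms that are some distance apart. The UCB bonus and the KB step do not supply enough distance. Independent message losses do, because they leave the agents with different data.

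Our contributions are the following.

1. **Limits of perfect gossip.** For smooth stationary kernels with nondegenerate maxima and horizons at least $1/\epsilon$, X-KB-UCB with perfect gossip and confidence parameter at most $\bar\beta\in[1,\epsilon^{-1/2}]$ has average regret $\Omega(\bar\beta^{-1/2}(\epsilon/N)^{1/4})$. The same argument gives the benchmark $\Omega((\epsilon/N)^{1/3})$ for all policies (Theorem 1).
2. **Optimality of lossy gossip on an example.** For the cosine kernel, any $p\in(0,1)$, and a sufficiently large fixed team, X-KB-UCB attains this benchmark up to a constant depending only on $p$ (Theorem 2). The result assumes a short initial design and a horizon of order $1/\epsilon$, and it holds on an event of probability $1-o(1)$.

Section 2 discusses earlier work, Section 3 gives the model, and Section 4 recalls the algorithm. Section 5 states the results and Section 6 concludes. The proofs are in the appendix.

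## 2 Related Work

**Time-varying GP bandits.** Bogunovic et al. (2016) introduced the drift model and TV-GP-UCB. For the SE kernel, they bounded the average regret by $\tilde O(\epsilon^{1/6})$ and proved a lower bound $\Omega(\epsilon)$. Bardou & Thiran (2025) proved linear regret for a wide class of temporal kernels. Mandl & Kekkonen (2026) improved the upper bound to $\tilde O(\epsilon^{1/4})$, using a confidence parameter of order $\log(1/\epsilon)$, and left a gap to the lower bounds. Theorem 1 closes that gap for their algorithm and tuning.

**Dispersion and slope estimation.** The cube-root tradeoff between dispersed actions and drift is familiar from dynamic pricing (Keskin & Zeevi, 2017). Scarlett (2018) used translations of the reward to prove static Bayesian lower bounds. Our lower bounds use a moving version of this perturbation.

**Ensemble sampling.** Training several models on random subsets of the data is an established way to explore (Eckles & Kaptein, 2014; Osband et al., 2016). The related method of Lu & Van Roy (2017) perturbs the rewards. Janz et al. (2024) analyzed it for static linear bandits, with an ensemble of size $O(d\log T)$. Lossy gossip creates an ensemble of the first kind. Our analysis must handle drift and an ensemble whose size does not grow with the horizon.

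**Decentralized and cooperative bandits.** Madhushani et al. (2021) bound the cost of link failures in static bandits. Liu et al. (2015) observed that extra communication rounds can increase regret through over-exploration. The idea that limited communication preserves useful diversity appears in the simulations of Lazer & Friedman (2007) and Zollman (2010). We prove that this effect can change the regret exponent.

## 3 Problem and Notation

Let $D\subset\mathbb R^d$ be compact and convex, with nonempty interior. In round $t=1,\dots,T$, agent $i\in\{1,\dots,N\}$ plays $x_{i,t}\in D$ and observes

$$y_{i,t}=f_t(x_{i,t})+\xi_{i,t},\qquad \xi_{i,t}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).$$

Every round is a gossip round. At the start of round $t+1$, agent $i$ receives $(x_{j,t},y_{j,t},t)$ if $B_{ij,t}=1$. For $j\ne i$ these indicators are independent Bernoulli$(p)$ variables, and $B_{ii,t}=1$. We write

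$$q=1-p,\qquad P_{ij}=\mathbb E B_{ij,t},\qquad n=\textstyle\sum_jP_{ij}=1+p(N-1).$$

Limits are taken as $\epsilon\to0$ with $N$ and $p$ fixed.

### 3.1 Reward model

With $\rho=\sqrt{1-\epsilon}$ and independent $f_0,g_1,g_2,\ldots\sim\mathcal{GP}(0,k)$, the reward follows

$$f_t=\rho f_{t-1}+\sqrt\epsilon\,g_t .$$

**Assumption 1.** *The kernel is $k(x,x')=\kappa(x-x')$ for a positive definite $\kappa\in C^\infty(\mathbb R^d)$. Almost surely $f_0$ has a unique maximizer in $D$. This maximizer is interior with probability $\pi_0>0$, and on that event the Hessian there is almost surely negative definite.*

The SE kernel satisfies Assumption 1. A continuous GP with $\operatorname{Var}(f(x)-f(x'))>0$ for $x\ne x'$ almost surely has a unique maximizer on a compact set (Kim & Pollard, 1990, Lemma 2.6). A smooth field whose gradient has uniformly bounded density almost surely has no degenerate critical point (Azaïs & Wschebor, 2009, Proposition 6.5). A Cameron–Martin shift by a large multiple of $k(x_0,\cdot)$, with $x_0$ interior, gives $\pi_0>0$.

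Our **cosine example** is $D=[0,2\pi]$ with $k(x,x')=\cos(x-x')$. Here $f_t(x)=\theta_t^\top(\cos x,\sin x)$ with $\theta_t\sim\mathcal N(0,I_2)$. It satisfies Assumption 1 and the time-varying model assumptions of Anonymous (2026).

## 4 X-KB-UCB under Lossy Gossip

Agent $i$ applies the GP regression formulas with the space–time kernel $k(x,x')\rho^{|t-t'|}$. The standard deviation $\widehat\sigma_{i,t}$ of $f_t$ uses every tuple that the agent holds. The frozen mean $\mu^\circ_{i,t}$ omits the tuples that have just arrived from other agents. X-KB-UCB plays

$$x_{i,t}\in\arg\max_{x\in D}\ \mu^\circ_{i,t}(x)+\beta_t^{1/2}\,\widehat\sigma_{i,t}(x). \tag{1}$$

For $p=0$ or $N=1$, this is TV-GP-UCB. The positive result needs the following initialization and schedule.

**Assumption 2.** *In rounds $t<t_0=\lceil\epsilon^{-1/3}\rceil$, every agent alternates between the arms $0$ and $\pi/2$. Afterwards it uses (1) with a deterministic schedule satisfying*

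$$0\le\beta_t\le\bar\beta,\qquad |\beta_{t+1}^{1/2}-\beta_t^{1/2}|\le\bar\beta/t,\qquad 1\le\bar\beta=\epsilon^{-o(1)}.$$

For $T=O(1/\epsilon)$, this covers $\beta_t=0$, the implemented schedule $\beta_t=\log t$ of Anonymous (2026), and their inflated theoretical schedule. An initialization phase is also used in GP-BUCB (Desautels et al., 2014).

**Discussion.** A heuristic calculation explains the exponents. Suppose the arms have mean squared spread $w$. The slope of the reward then has posterior variance about $\sqrt{\epsilon/(Nw)}$, so the regret is about

$$w+\sqrt{\epsilon/(Nw)}.$$

The best choice is $w=(\epsilon/N)^{1/3}$. With perfect gossip, rule (1) produces only $w\lesssim\bar\beta\sqrt{\epsilon/N}$. With losses, a constant fraction of each agent's estimation error is private. The spread is then comparable to the slope variance, and $w\approx\sqrt{\epsilon/(Nw)}$ is exactly the optimal balance.

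The difficulty is that this mechanism feeds on itself. If the arms come together, the agents learn little about the slope, and their estimates stop separating. The main work is to rule out such a collapse.

## 5 Theoretical results

### 5.1 Average and augmented regret

Let

$$\mathrm{reg}_{i,t}=\max_Df_t-f_t(x_{i,t}),\qquad \bar R=\frac1{NT}\sum_{i,t}\mathrm{reg}_{i,t}.$$

The augmented regret of Anonymous (2026) also charges each agent for the tuples it receives. Averaged over agents and divided by $nT$, it equals $\mathbb E\bar R$, apart from the undelivered tuples of the last round.

### 5.2 A lower bound on posterior variance

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. The following is a Gaussian form of the Bayesian Cramér–Rao inequality.

**Lemma 1.** *Let $\mathsf E$ be evaluation of a function, or of its first partial derivative, at a point. Let $L\le t$ and $h_{t-L},\dots,h_t\in\mathcal H$, with $h_{t-L}=0$. Given all agents' data before round $t$, the posterior variance of $\mathsf Ef_t$ is at least*

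$$\frac{(\mathsf Eh_t)^2}{\epsilon^{-1}\sum_{t-L<s\le t}\|h_s-\rho h_{s-1}\|_{\mathcal H}^2+\sum_{t-L<s<t}\sum_jh_s(x_{j,s})^2}.$$

The inequality holds for every realized sequence of arms, so the functions $h_s$ may be chosen with hindsight.

### 5.3 Main theorems

**Theorem 1.** *Under Assumption 1, there is $c=c(k,D)>0$ such that the following holds for every $N$, all sufficiently small $\epsilon$, every $T\ge1/\epsilon$, and every event $G$ with $\Pr(G)\ge1-c$.*

*(a) Every policy, including a centralized one, satisfies*

$$\mathbb E[\bar R\,\mathbf 1_G]\ge c\,(\epsilon/N)^{1/3}.$$

*(b) Let $p=1$. Suppose the agents use (1) in all rounds $t>T/4$, with $0\le\beta_t\le\bar\beta$ and $1\le\bar\beta\le\epsilon^{-1/2}$. Then*

$$\mathbb E[\bar R\,\mathbf 1_G]\ge c\,\bar\beta^{-1/2}(\epsilon/N)^{1/4}.$$

*For $p=0$, the same bound holds with $N$ replaced by $1$.*

**Theorem 2.** *For every $p\in(0,1)$ there are constants $N_p$ and $C_p$ with the following property. In the cosine example, fix $N\ge N_p$ and $\tau\ge1$, and let $T=\lceil\tau/\epsilon\rceil$. Under Assumption 2, there are events $G_\epsilon$ with $\Pr(G_\epsilon)\to1$ such that, for all sufficiently small $\epsilon$,*

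$$\mathbb E[\bar R\,\mathbf 1_{G_\epsilon}]\le C_p\,(\epsilon/N)^{1/3}.$$

The proof separates two time scales. An agent's estimate of the reward level is renewed every $\epsilon^{-1/2}$ rounds, and its estimate of the slope every $\epsilon^{-2/3}$ rounds. We remove the faster scale with a corrector, as in the perturbed test function method (Kushner, 1984). In the remaining system, losses give the logarithm of the spread a positive drift proportional to $p(1-p)-O(1/N)$. A Lyapunov function turns this drift into the regret bound.

Under loss, a received arm depends on data that the receiver has not seen, so the receiver's GP formulas need not describe a true posterior. The proof uses them only as recursions.

**Baselines.** Take the setting of Theorem 2 with a logarithmic schedule, and change only the delivery probability.

| Delivery probability | Average regret, in the sense of Theorems 1 and 2 |
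|---|---|
| $0$ | $\tilde\Omega(\epsilon^{1/4})$ |
| $p\in(0,1)$ | $\Theta((\epsilon/N)^{1/3})$ |
| $1$ | $\tilde\Omega((\epsilon/N)^{1/4})$ |

On this example, a large enough team with perfect links gains a factor of at least $\epsilon^{-1/12+o(1)}$ by discarding each received tuple with probability one half.

## 6 Conclusion

Under Assumption 1, the exponent $1/6$ in the guarantee for X-KB-UCB cannot be improved beyond $1/4$ with perfect gossip and logarithmic schedules. No algorithm can improve it beyond $1/3$. On the cosine example, independent message loss is enough to reach $1/3$, with the optimal dependence on the team size.

The positive result is proved only for this kernel, with an initial design, and for horizons of order $1/\epsilon$. We do not bound the contribution of the exceptional event to the expected regret, and we have not optimized $N_p$. Extending Theorem 2 to the SE kernel and finding the smallest sufficient team remain open.

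## References

Anonymous. X-KB-UCB: Decentralized cross Kriging-Believer UCB for static and time-varying GP bandits. Manuscript under review, 2026.

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

A. Bardou and P. Thiran. Asymptotic performance of time-varying Bayesian optimization. arXiv:2505.13012, 2025.

I. Bogunovic, J. Scarlett, and V. Cevher. Time-varying Gaussian process bandit optimization. *AISTATS*, 2016.

T. Desautels, A. Krause, and J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 15, 2014.

D. Eckles and M. Kaptein. Thompson sampling with the online bootstrap. arXiv:1410.4009, 2014.

D. Janz, A. Litvak, and C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. *NeurIPS*, 2024.

N. B. Keskin and A. Zeevi. Chasing demand: Learning and earning in a changing environment. *Mathematics of Operations Research*, 42, 2017.

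J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

D. Lazer and A. Friedman. The network structure of exploration and exploitation. *Administrative Science Quarterly*, 52, 2007.

S. Liu, C. Chen, and Z. Zhang. Regret vs. communication: Distributed stochastic multi-armed bandits and beyond. arXiv:1504.03509, 2015.

X. Lu and B. Van Roy. Ensemble sampling. *NeurIPS*, 2017.

U. Madhushani, A. Dubey, N. Leonard, and A. Pentland. One more step towards reality: Cooperative bandits with imperfect communication. arXiv:2111.12482, 2021.

M. Mandl and H. Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.

I. Osband, C. Blundell, A. Pritzel, and B. Van Roy. Deep exploration via bootstrapped DQN. *NeurIPS*, 2016.

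J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.

K. Zollman. The epistemic benefit of transient diversity. *Erkenntnis*, 72, 2010.

## A Appendix

Notation introduced in A.2 or A.3 is local to that part.

### A.1 Proof of Lemma 1

The posterior variance depends only on the arms, so we may treat them as deterministic. For $h\in\mathcal H$, let $\langle h,g_s\rangle$ be the Gaussian linear functional of $g_s$ that has variance $\|h\|_{\mathcal H}^2$ and covariance $h(x)$ with $g_s(x)$. Set $h_s=0$ for $s<t-L$, and put

$$Z=\epsilon^{-1/2}\sum_{s\le t}\langle h_s-\rho h_{s-1},g_s\rangle-\sum_{s<t}\sum_jh_s(x_{j,s})\,\xi_{j,s}.$$

Telescoping gives $\operatorname{Cov}(Z,f_s(x))=h_s(x)$ for $s\le t$. Hence $Z$ is uncorrelated with every reward before round $t$. Conditioning on those rewards changes neither $\operatorname{Var}Z$, which is the stated denominator, nor $\operatorname{Cov}(Z,\mathsf Ef_t)=\mathsf Eh_t$. Cauchy–Schwarz gives the result. □

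### A.2 Proof of Theorem 1

The case $p=0$ follows by applying the case $N=1$ to each agent.

Let $\mathcal F_s$ be generated by all rewards through round $s$, the deliveries, and any internal randomness. Given $\mathcal F_{s-1}$, the reward $f_s$ is Gaussian. Denote its mean, covariance, and standard deviation by $\mu_s$, $k_s$, and $\sigma_s$. Let $\|\cdot\|$ be a Hilbert Sobolev norm on $D$ that dominates the $C^2$ norm. Smoothness of $\kappa$ gives $\mathbb E\|f_0\|^2<\infty$. Constants $C$ depend only on $k$ and $D$, and not on $c$.

We prove both parts together, with these choices:

- In (a), $F_s=f_s$ and $w=(\epsilon/N)^{1/3}$.
- In (b), $F_s=\mu_s$ and $w=\bar\beta(\epsilon/N)^{1/2}$.

In both cases $\sqrt{\epsilon/N}\le w\le1$, and the claimed rate is $\nu=\sqrt{\epsilon/(Nw)}\le\epsilon^{1/4}$.

Suppose that $\mathbb E[\bar R\mathbf 1_G]<c\nu$. Choose an agent $i$ and a round $t\in(T/2,T]$ uniformly and independently of everything else, and write $x=x_{i,t}$. Markov's inequality gives

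$$\Pr(\mathrm{reg}_{i,t}>\sqrt c\,\nu)\le3\sqrt c. \tag{2}$$

**Step 1: $F_t$ often has a well-defined peak.** For $\gamma\in(0,1)$, call $y$ *deep* if $B(y,\gamma)\subset D$. For deep $y$, let $\mathcal K(y)$ be the convex set of $C^2$ functions $g$ such that

$$\nabla^2g\preceq-\gamma I\ \text{ on }B(y,\gamma),\qquad g\le g(y)-\gamma^4\ \text{ on }D\setminus B(y,\gamma).$$

For other $y$, let $\mathcal K(y)$ be empty.

Suppose that $g$ has a unique maximizer, which is interior and nondegenerate. Every $y$ with $\max g-g(y)\le\gamma^4$ then lies within $O(\gamma^2)$ of the maximizer. So $g\in\mathcal K(y)$ for all such $y$ once $\gamma$ is small. Fix $\gamma$ so that, with probability at most $\pi_0/10$, $f_0$ has an interior maximizer and this conclusion fails. We also require $|\partial_1^2\kappa|\ge\gamma$ on $B(0,\gamma)$. This is possible because nondegeneracy forces $-\partial_1^2\kappa(0)=\operatorname{Var}\partial_1f_0>0$.

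If the unique maximizer lies on the boundary, the regret of deep points is bounded away from zero. Thus (2) gives, for small $c$ and $\epsilon$,

$$\Pr(f_t\in\mathcal K(x))\ge3\pi_0/4,\qquad \Pr(x\text{ deep},\ f_t\notin\mathcal K(x))\le\pi_0/8.$$

The pairs $(x,f_t)$ and $(x,2\mu_t-f_t)$ have the same law. If both functions lie in $\mathcal K(x)$, so does their average $\mu_t$. Hence $\Pr(F_t\in\mathcal K(x))\ge\pi_0/2$ in both cases.

**Step 2: the peak moves slowly.** Let $b=\lceil(N\epsilon)^{-1/2}\rceil$, and let $L$ be the least multiple of $b$ that is at least $\nu/\epsilon$. For small $\epsilon$ we have $L\le3\nu/\epsilon\le T/4$. Unless indicated otherwise, sums over $s$ run over $[t-L,t)$.

The increments $F_{s+1}-\rho F_s$ are martingale differences, and $\mathbb E\|F_s\|^2\le C$. By orthogonality,

$$\sum_{s=1}^T\mathbb E\|F_{s+1}-\rho F_s\|^2=\sum_{s=1}^T\big(\mathbb E\|F_{s+1}\|^2-\rho^2\mathbb E\|F_s\|^2\big)\le C\epsilon T. \tag{3}$$

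Consider an interval of length $m$ at a fixed position within $[t-L,t]$. By Doob's inequality, (3), and the uniformity of $t$, the expected squared oscillation of $F$ on this interval is at most $C\epsilon m$.

Let $E$ be the event that $F_t\in\mathcal K(x)$ and $\|F_s-F_t\|_{C^2}\le\gamma^4/4$ throughout the window. Since $\epsilon L\to0$, we have $\Pr(E)\ge\pi_0/2-o(1)$. On $E$, each $F_s$ has a unique maximizer $\hat x_s\in B(x,\gamma)$, and

$$|y-\hat x_s|^2\le C\big(F_s(\hat x_s)-F_s(y)\big)\qquad(y\in D). \tag{4}$$

Adding (4) at two times gives $|\hat x_s-\hat x_{s'}|\le C\|F_s-F_{s'}\|$. Let $\tilde x_s$ interpolate $\hat x_s$ linearly between the times $t-L,t-L+b,\dots,t$. Then

$$\mathbb E\,\mathbf 1_E\sum_s\Big(\frac{|\tilde x_{s+1}-\tilde x_s|^2}{\epsilon}+N|\tilde x_s-\hat x_s|^2\Big)\le C\Big(\frac Lb+NL\epsilon b\Big)\le CNLw. \tag{5}$$

**Step 3: the arms stay near the peak.** We claim that

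$$\mathbb E\,\mathbf 1_{E\cap G}\sum_{s,j}|x_{j,s}-\hat x_s|^2\le CNLw. \tag{6}$$

In (a), this follows from (4) and the supposed regret bound.

In (b), every agent has $\widehat\sigma_{j,s}=\sigma_s$. For $y=x_{j,s}$, Cauchy–Schwarz gives

$$\sigma_s(y)-\sigma_s(\hat x_s)\le\frac{k_s(y,y)-k_s(y,\hat x_s)}{\sigma_s(y)}\le\frac{C\|k_s(y,\cdot)\|\,|y-\hat x_s|}{\sigma_s(y)}.$$

Apply Lemma 1 with functions that grow linearly from $0$ to $k(y,\cdot)$ over $b$ rounds. This gives $\sigma_s^2(y)\ge\sqrt{\epsilon/N}/C$. Comparing $y$ with $\hat x_s$ in (1), and using (4), we obtain on $E$

$$|x_{j,s}-\hat x_s|^2\le C\bar\beta\sqrt{N/\epsilon}\,\|k_s(x_{j,s},\cdot)\|^2+C\|\mu_s-\mu^\circ_{j,s}\|^2. \tag{7}$$

Put $\delta_s=\mathbb E[\|\mu_{s+1}-\rho\mu_s\|^2\mid\mathcal F_{s-1}]$ and $W_s=\sum_j\|k_s(x_{j,s},\cdot)\|^2$. Let $K_s$ be the posterior covariance matrix of the $N$ arms. The Gaussian update formula gives

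$$\delta_s=\rho^2\sum_{j,l}[(I+K_s)^{-1}]_{jl}\,\langle k_s(x_{j,s},\cdot),k_s(x_{l,s},\cdot)\rangle\ge\frac{\rho^2W_s}{1+\operatorname{tr}K_s}.$$

Since $\operatorname{tr}K_s\le C\sqrt{NW_s}$, we have $W_s\le C\delta_s$ whenever $\delta_s\le1/N$. In the other rounds, boundedness of $D$ gives $\sum_j|x_{j,s}-\hat x_s|^2\le CN^2\delta_s$.

For the last term in (7), note that $\mu^\circ_{j,s}=\mathbb E[\mu_s\mid\mathcal F_{s-2},y_{j,s-1}]$, whereas $\rho\mu_{s-1}=\mathbb E[\mu_s\mid\mathcal F_{s-2}]$. So $\mathbb E\|\mu_s-\mu^\circ_{j,s}\|^2\le\mathbb E\delta_{s-1}$. By (3), the left side of (6) is at most $C\epsilon L(\bar\beta\sqrt{N/\epsilon}+N^2)$. This proves (6) when $\epsilon\le N^{-3}$.

**Step 4: the slope remains uncertain.** Since $NLw\le3/\nu$, Markov's inequality applied to (5) and (6) shows that, with probability at least $\pi_0/4$, the event $E$ holds and

$$\epsilon^{-1}\sum_s|\tilde x_{s+1}-\tilde x_s|^2+\sum_{s,j}|x_{j,s}-\tilde x_s|^2\le C/\nu.$$

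On this event, take $h_s=\frac{s-t+L}{L}\,\partial_1\kappa(\cdot-\tilde x_s)$. Because $\partial_1\kappa(0)=0$,

$$|h_s(y)|\le C|y-\tilde x_s|,\qquad \|h_s-\rho h_{s-1}\|_{\mathcal H}\le C\big(L^{-1}+\epsilon+|\tilde x_s-\tilde x_{s-1}|\big).$$

Also $|\partial_1h_t(x)|\ge\gamma$. By Lemma 1, the posterior variance of $\partial_1f_t(x)$ is at least $\nu/C$.

The event that $x$ is deep and this variance bound holds is determined by the past, and has probability at least $\pi_0/4$. By Gaussian anti-concentration, with probability at least $\pi_0/8$ the point $x$ is deep and $|\partial_1f_t(x)|^2\ge\nu/C$. Discarding probability $\pi_0/16$, we may also assume $\|f_t\|_{C^2}\le C$. A step from $x$ along the first axis, of length a small multiple of $\sqrt\nu$, then gains $\nu/C$.

Thus $\Pr(\mathrm{reg}_{i,t}\ge\nu/C)\ge\pi_0/16$. For small $c$, this contradicts (2). □

### A.3 Proof of Theorem 2

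#### A.3.1 Conventions and the filter

Put

$$\omega=\epsilon^{1/12},\quad \mathsf L=\log(1/\epsilon),\quad \Gamma=\omega^{-\delta},\quad t_1=\lceil\mathsf L^2\omega^{-6}\rceil,\quad t_2=\lceil\omega^{-6.5}\rceil.$$

Recall that $t_0=\lceil\omega^{-4}\rceil$. The notation $\tilde O$ hides powers of $\mathsf L$. The notation $O_*$ hides $\Gamma$ raised to an absolute constant, independent of $\delta$. For small $\epsilon$, it absorbs $\mathsf L$, $\bar\beta$, and constants depending on $N,p,\tau,\delta$. We fix an absolute $\delta\in(0,1)$ so small that each of the finitely many hidden factors below is at most $\omega^{-1/10}$.

Write $u(x)=(\cos x,\sin x)$ and $\theta_t=r_tu(x_t^*)$ with $r_t=|\theta_t|$. We identify $g_t$ with its $\mathcal N(0,I_2)$ coefficient vector. Angles are taken in a local lift to $\mathbb R$.

Replace each $\xi_{j,t}$ and $g_t$ by zero if its norm exceeds $\mathsf L$. This preserves independence and symmetry. The probability that it changes the trajectory, and the resulting change in variances, are smaller than any power of $\epsilon$.

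Let $\mathbb E_t$ condition on the whole history, including $\theta_t$ and the arms of round $t$, but not on $B_{\cdot,t}$, $\xi_{\cdot,t}$, or $g_{t+1}$. We omit the index $t$ and write $\Delta X=X_{t+1}-X_t$. The symbol $[a,b]$ denotes a one-step remainder $R$ with

$$\mathbb E_tR=O_*(\omega^a),\qquad R=O_*(\omega^b).$$

"With high probability" means with probability $1-o(1)$. Whenever we prove that an adapted bound holds with high probability, we stop the process at its first failure and use the bound from then on.

**Lemma 2.** *Suppose that $X_{t+1}=(1-c_t)X_t+R_t$ from time $t_*$ until a stopping time at most $T+1$. Suppose that $c_t\in[c_*,1]$ is known at time $t$, $|\mathbb E_tR_t|\le a$, and $|R_t|\le b$. With high probability, throughout this interval,*

$$|X_t|\le(1-c_*)^{t-t_*}|X_{t_*}|+a/c_*+\mathsf Lb/\sqrt{c_*}.$$

*Proof.* The initial value and the conditional means account for the first two terms. Let $Y$ solve the recursion from zero with the centered increments, which we set to zero after stopping. Hoeffding's lemma gives

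$$\mathbb E\cosh(zY_{t+1})\le e^{z^2b^2/2}\,\mathbb E\cosh(z(1-c_*)Y_t).$$

Iterating gives $\mathbb E\cosh(zY_t)\le e^{z^2b^2/(2c_*)}$. A Chernoff bound and a union bound over $t$ finish the proof. □

Agent $i$'s GP formulas are a Kalman filter for $\theta_t$. Let $m_i$ and $\Sigma_i=\Lambda_i^{-1}$ be its mean and covariance from all tuples it holds from earlier rounds. With $u_j=u(x_j)$, $e_i=m_i-\theta$, and $\Sigma_i^+=(\Lambda_i^+)^{-1}$,

$$\begin{aligned}\Lambda_i^+&=\Lambda_i+\sum_jB_{ij}u_ju_j^\top,& U_i&=\Sigma_i^+\sum_jB_{ij}u_j(\xi_j-u_j^\top e_i),\\ \Sigma_{i,t+1}&=\rho^2\Sigma_i^++\epsilon I,& m_{i,t+1}&=\rho(m_i+U_i).\end{aligned} \tag{8}$$

The prediction step preserves eigenvectors. It maps each eigenvalue $y\ge1$ of $\Lambda_i^+$ to

$$y/(\rho^2+\epsilon y)=y-\epsilon y^2+O(\epsilon y+\epsilon^2y^3). \tag{9}$$

On $[1,\infty)$ this map fixes $1$ and has derivative in $(0,1]$.

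We use the following coordinates:

- $s_i\le v_i$ are the eigenvalues of $\Sigma_i$, and $u(\varphi_i)$ is the eigenvector for $s_i$.
- $\alpha_i$ is the angle of $m_i$.
- $\eta_i=u(\varphi_i)^\top e_i$ is the error in the estimated reward at $\varphi_i$.

The frozen mean $m_i^\circ$ is obtained by dropping the last round's deliveries from (8). Hence

$$|m^\circ_{i,t}-m_{i,t}|\le2Nv_{i,t-1}(\mathsf L+|e_{i,t-1}|). \tag{10}$$

The acquisition function is periodic, so its maximizer satisfies the first-order condition on the circle. When $m_i^\circ\ne0$, this says that $u_i$ is the direction of

$$m_i^\circ+\beta_t^{1/2}\,\Sigma_iu_i\big/\sqrt{u_i^\top\Sigma_iu_i}. \tag{11}$$

The second term has norm at most $\sqrt{\beta_tv_i}$.

#### A.3.2 The initial phase

**Lemma 3.** *At time $t_0$, the variables $r^{\pm1}$, $|\alpha_i-x^*|/\omega^2$, and $\omega^2/|\alpha_1-\alpha_2|$ are bounded in probability. With high probability, throughout $[t_0,t_1]$,*

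$$v_i=\frac{2\omega^4}{n}\big(1+\tilde O(\omega^2)\big),\qquad |\alpha_i-\alpha_{i,t_0}|+|\theta-\theta_{t_0}|=\tilde O(\omega^3).$$

*On the same event, at time $t_1$ we have $|e_i|+|\varphi_i-x^*|=\tilde O(\omega^2)$ and $\eta_i=\tilde O(\omega^3)$.*

*Proof.* We omit the agent index. By (9), $\|\Lambda\|\le1+\sqrt{N/\epsilon}$ at all times. The trace $y_t$ of $\Lambda_t$ satisfies $y_{t+1}\ge(y_t+1)/(1+\epsilon(y_t+1))$. Therefore

$$1/s=O(\omega^{-6}),\qquad s=O(1/t+\omega^6). \tag{12}$$

By (8), the vector $\psi=\Lambda e$ satisfies

$$\psi_{t+1}=\rho(\rho^2I+\epsilon\Lambda^+)^{-1}\Big(\psi+\sum_jB_{ij}u_j\xi_j\Big)-\sqrt\epsilon\,\Lambda_{t+1}g_{t+1}. \tag{13}$$

The first matrix is a contraction, so $\mathbb E_t|\psi_{t+1}|^2\le|\psi_t|^2+O(1)$. Thus $\mathbb E|\psi_t|^2=O(t)$. The maximal inequality on $O(\mathsf L)$ dyadic intervals gives $|\psi_t|\le\mathsf L\sqrt t$ for all $t\le t_1$, with high probability.

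*The state at $t_0$.* The matrix $\Lambda_{t_0}$ is diagonal. By Hoeffding's inequality and (9), its diagonal entries are $nt_0/2+\tilde O(\omega^{-2})$ with high probability. So $|e_{t_0}|/\omega^2$ is bounded in probability.

Before truncation, and given the path $\theta$ and the deliveries, $m_1-m_2$ is Gaussian with independent coordinates. By (13), the noise of a tuple held by agent 1 but not by agent 2 enters with weight $(1+o(1))v_1$. With high probability there are order $t_0$ such tuples at each prescribed arm. The variance of $m_1-m_2$ in every direction is then at least a constant times $\omega^4$. Taking the direction perpendicular to $\theta_{t_0}$ completes the proof of the first assertion.

*The interval $[t_0,t_1]$.* Rotate coordinates so that $x^*_{t_0}=0$. With high probability, $\mathsf L^{-1}\le r_{t_0}\le\mathsf L$ and $|\theta-\theta_{t_0}|=\tilde O(\omega^3)$ throughout the interval. Then $\alpha_{t_0}=O(\mathsf L^2\omega^2)$.

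Suppose inductively that all arms in rounds $t_0,\dots,t-1$ lie within $\mathsf L^3\omega^2$ of zero. Prediction decreases $\Lambda$ and shrinks its off-diagonal entry. Hence

$$\Lambda_{22}\le nt_0/2+\tilde O(\omega^{-2}),\qquad \Lambda_{12}=\tilde O(t\omega^2).$$

The estimate for $v$ follows from $1/\Lambda_{22}\le v\le v_{t_0}+\epsilon t_1$. Since $\det\Sigma=sv$, (12) gives $\Sigma_{11}=\tilde O(1/t)$ and $\Sigma_{12}=\tilde O(\omega^6)$. For $|x|\le\mathsf L^3\omega^2$, it follows that

$$\Sigma u(x)=\big(\tilde O(1/t),\tilde O(\omega^6)\big),\qquad u(x)^\top e=(\Sigma u(x))^\top\psi=\tilde O(t^{-1/2}).$$

The first bound also holds for $\Sigma^+$ in the preceding rounds. By (8) and Azuma's inequality for the stopped process, the second coordinate of $m$ has moved by $\tilde O(\omega^6\sqrt{t_1})=\tilde O(\omega^3)$. Its first coordinate is $r_{t_0}+\tilde O(\omega^2)$. This gives the bounds on $\alpha$ and $e$.

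Equations (10) and (11) first show that the next arm is $O_*(\omega^2)$. The second coordinate of the bonus term in (11) is then $O_*(\omega^6/\sqrt s)=O_*(\omega^3)$. So the next arm is $\alpha+O_*(\omega^3)$, which closes the induction.

At $t_1$ we have $s\asymp\omega^6$ and $\sin^2\varphi\le s\Lambda_{22}=o(1)$. Choose the eigenvector's sign so that $\varphi$ is near zero. Then $\Lambda_{12}=(1/s-1/v)\sin\varphi\cos\varphi$ gives $\varphi=\tilde O(\omega^2)$. Finally, $|\eta|\le s|\psi|=\tilde O(\omega^3)$. □

#### A.3.3 One-step expansions

From time $t_1$, we stop the process if any of the following bounds fails:

$$\begin{gathered}r^{\pm1}\le\Gamma,\qquad (v_i/\omega^4)^{\pm1}\le\Gamma^2,\qquad |\alpha_i-x^*|\le\Gamma^2\omega^2,\\ |\varphi_i-x^*|\le\Gamma^3\omega^2,\qquad |e_i|\le\Gamma^4\omega^2.\end{gathered} \tag{14}$$

Section A.3.6 shows that this is unlikely to happen. Until it does, Taylor expansion gives

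$$\Delta r=[12,6],\qquad \Delta x^*=\sqrt\epsilon\,W/r+O_*(\omega^{12}),\qquad W=u'(x^*)^\top g_{t+1}. \tag{15}$$

**The smaller variance.** Let $s_*=\sqrt{\epsilon/n}$ and $X=\operatorname{tr}\Lambda_i-1/s_*$. From time $t_0$ onward we have $\epsilon/(s_iv_i)=O_*(\omega^2)$. So (9) gives

$$\Delta X=-\epsilon(\operatorname{tr}\Lambda_i+1/s_*)X+[2,0].$$

Lemma 2 with $c_*=\omega^6$ gives $X=O_*(\omega^{-4})$ for $t\ge t_1$. Therefore

$$s_i=s_*\big(1+O_*(\omega^2)\big). \tag{16}$$

**The arms.** By (10), (11), and (14), the angles $z_{ij}=x_j-\varphi_i$ are $O_*(\omega^2)$. Let $\alpha_i^\circ=\alpha_i+O_*(\omega^4)$ be the angle of $m_i^\circ$. The component of (11) perpendicular to $u_i$ vanishes, so

$$|m_i^\circ|\sin(x_i-\alpha_i^\circ)=\frac{\beta_t^{1/2}(v_i-s_i)\sin z_{ii}\cos z_{ii}}{\sqrt{s_i\cos^2z_{ii}+v_i\sin^2z_{ii}}}.$$

Put $\chi_i=\beta_t^{1/2}v_i/(r\sqrt{s_*})=O_*(\omega)$. Both $s_i/v_i$ and $v_iz_{ii}^2/s_i$ are $O_*(\omega^2)$. Hence $x_i-\alpha_i=\chi_iz_{ii}+O_*(\omega^4)$, and

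$$x_i=\hat x_i+O_*(\omega^4)=\alpha_i+O_*(\omega^3),\qquad \hat x_i:=\alpha_i+\chi_i(\alpha_i-\varphi_i). \tag{17}$$

Define the *lag* of agent $i$ by

$$\ell_i=\sum_jP_{ij}(\hat x_j-\varphi_i)=\sum_jP_{ij}z_{ij}+O_*(\omega^4).$$

**The covariance.** Represent the traceless part of $\Lambda_i$ by the complex number $Z=(1/s_i-1/v_i)e^{2\mathrm i\varphi_i}$. An observation at $x$ adds $e^{2\mathrm ix}$ to $Z$ and $1$ to the trace. The smaller eigenvalue is $(\operatorname{tr}\Lambda_i-|Z|)/2$. Expanding the argument and modulus of $|Z|+\sum_jB_{ij}e^{2\mathrm iz_{ij}}$, and using (9) and (16), gives

$$\Delta\varphi_i=s_*\sum_jB_{ij}z_{ij}+O_*(\omega^{10})=s_*\ell_i+[10,8], \tag{18}$$

$$\Delta(1/v_i)=\sum_jB_{ij}z_{ij}^2-\epsilon/v_i^2+O_*(\omega^8). \tag{19}$$

In particular, $\Delta\varphi_i$ and $\Delta v_i/v_i$ are $O_*(\omega^8)$.

**The mean.** Expanding in the eigenbasis of $\Sigma_i^+$ gives

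$$\Sigma_i^+u_j=s_*u(\varphi_i)+v_iz_{ij}u'(\varphi_i)+O_*(\omega^8).$$

The remainder does not depend on the current noise, so its product with $\xi_j$ has conditional mean zero. Next,

$$u'(\varphi_i)^\top e_i=|m_i|\sin(\alpha_i-\varphi_i)-r\sin(x^*-\varphi_i)=r(\alpha_i-x^*)+O_*(\omega^4). \tag{20}$$

Thus $u_j^\top e_i=\eta_i+rz_{ij}(\alpha_i-x^*)+O_*(\omega^6)$. Substituting in $e_{i,t+1}=\rho(e_i+U_i)-\sqrt\epsilon g_{t+1}$ gives

$$\Delta\eta_i=-ns_*\eta_i+s_*\sum_jB_{ij}\xi_j-\sqrt\epsilon\,u(\varphi_i)^\top g_{t+1}+[10,8]. \tag{21}$$

By Lemmas 2 and 3, $\eta_i=O_*(\omega^3)$. Since $\Delta\alpha_i=u'(\alpha_i)^\top U_i/|m_i|+O_*(\omega^{12})$, we now obtain

$$\Delta\alpha_i=\frac{v_i}r\sum_jB_{ij}z_{ij}\xi_j-\frac{v_i}r\ell_i\eta_i-v_i(\alpha_i-x^*)\sum_jP_{ij}z_{ij}^2+[11,8]. \tag{22}$$

As $\ell_i=O_*(\omega^2)$, this implies $\Delta\alpha_i=[9,6]$.

By Azuma's inequality, $\alpha_i$, $x^*$, and $r$ move by $O_*(\omega^{2.5})$ during $[t_1,t_2]$, with high probability. Also, $v_i$ changes by a factor $1+O_*(\omega^{1.5})$. So the first three bounds in (14) do not fail during this interval, and the first assertion of Lemma 3 also holds at $t_2$.

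**The lag.** Assumption 2, (15), and (19) give $\Delta\chi_i=O_*(\omega/t)+[9,7]$. Therefore

$$\Delta\hat x_i=(1+\chi_i)\Delta\alpha_i-\chi_is_*\ell_i+O_*(\omega^3/t)+[11,9]. \tag{23}$$

For $t\ge t_1$, equations (18) and (23) give $\Delta\ell_i=-ns_*\ell_i+[9,6]$. By Lemma 2, $\ell_i=O_*(\omega^3)$ for $t\ge t_2$. We assume $t\ge t_2$ from now on.

For a vector $a$ indexed by agents, write $\bar a_i=n^{-1}\sum_jP_{ij}a_j$. The lag bound implies $z_{ij}=\alpha_j-\bar\alpha_i+O_*(\omega^3)$. Substituting the improved bounds into (22) and (23) yields

$$\Delta\ell_i=-ns_*\ell_i+\sum_lP_{il}\frac{v_l}r\sum_jB_{lj}(\alpha_j-\bar\alpha_l)\xi_j+[9.5,7]. \tag{24}$$

#### A.3.4 The slow system

The term $\ell_i\eta_i$ in (22) contributes at the same order as the other drift term, so it cannot be discarded. We compute its effect using the identity

$$\sum_j\mathbb E[B_{lj}B_{ij}](\alpha_j-\bar\alpha_l)=\begin{cases}0,&l=i,\\ pq(\alpha_i-\bar\alpha_l),&l\ne i.\end{cases}$$

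The product rule applied to (21) and (24) gives

$$\Delta(\ell_i\eta_i)=-2ns_*\ell_i\eta_i+\frac{s_*p^2q}{r}\sum_{l\ne i}v_l(\alpha_i-\bar\alpha_l)+[12.5,9].$$

Define the corrected angle

$$\tilde\alpha_i=\alpha_i-\frac{v_i\ell_i\eta_i}{2nrs_*}=\alpha_i+O_*(\omega^4).$$

The relative increment of $v_i/r$ is $[8,6]$. So the terms in $\ell_i\eta_i$ cancel, leaving

$$\begin{aligned}\Delta\tilde\alpha_i={}&\frac{v_i}r\sum_jB_{ij}(\alpha_j-\bar\alpha_i)\xi_j-v_i(\alpha_i-x^*)\sum_jP_{ij}(\alpha_j-\bar\alpha_i)^2\\&-\frac{p^2qv_i}{2nr^2}\sum_{l\ne i}v_l(\alpha_i-\bar\alpha_l)+[10.5,7].\end{aligned} \tag{25}$$

We rescale by

$$h=(\epsilon/N)^{1/6}r^{-2/3},\qquad \gamma=\frac{\epsilon}{r^2h^2}=Nr^2h^4=N^{1/3}\omega^8r^{-2/3},\qquad a_i=\frac{\tilde\alpha_i-x^*}{h}.$$

Let $\langle\cdot\rangle$ denote the average over $i=1,\dots,N$, and put

$$d_i=a_i-\langle a_i\rangle,\qquad S=\langle d_i^2\rangle,\qquad A=\langle a_i^2\rangle\ge S.$$

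Thus $S$ measures the spread of the team and $A$ measures its error. Define

$$M_i=\frac1{\sqrt N}\sum_jB_{ij}(a_j-\bar a_i)\xi_j,\qquad J_i=\frac1N\sum_jP_{ij}(a_j-\bar a_i)^2,\qquad J_0=pS.$$

Since $a_j-\bar a_i=d_j-qd_i/n$, we have $J_i=pS+q(1-q/n)d_i^2/N$. In particular,

$$pS\le J_i\le S,\qquad \sum_{i\ge1}(J_i-pS)\le S. \tag{26}$$

Start $\lambda_0,\dots,\lambda_N$ at time $t_2$ from the common value $r^2h^2/v_1$, and let

$$\Delta\lambda_i=\gamma(J_i-\lambda_i^2). \tag{27}$$

These variables stay positive and $O_*(1)$, because $J_i=O_*(1)$. By (15) and (19), $\tilde\lambda_i=r^2h^2/v_i$ satisfies (27) with remainder $[9,6]$. The difference $\tilde\lambda_i-\lambda_i$ starts at $O_*(\omega^{1.5})$ and contracts at rate $\gamma(\tilde\lambda_i+\lambda_i)$. Lemma 2 therefore gives

$$r^2h^2/v_i=\lambda_i+O_*(\omega). \tag{28}$$

Combining (15), (25), and (28), we obtain the slow system

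$$\Delta a_i=\sqrt\gamma\Big(\frac{M_i}{\lambda_i}-W\Big)-\gamma\Big(\frac{J_ia_i}{\lambda_i}+b_i\Big)+[8.5,5],\qquad b_i=\frac{p^2q}{2nN\lambda_i}\sum_{l\ne i}\frac{a_i-\bar a_l}{\lambda_l}. \tag{29}$$

Write $\lambda=\lambda_0$. The map $y\mapsto y-\gamma y^2$ is increasing on the relevant range, so $\lambda_i\ge\lambda$. By (26) and (27), the quantity $Y=p\sum_{i\ge1}(\lambda_i-\lambda)-\lambda$ satisfies $Y_{t+1}\le(1-\gamma\lambda)Y_t$. It starts negative, so

$$\lambda_i\ge\lambda,\qquad \sum_{i\ge1}(\lambda_i-\lambda)\le\frac\lambda p,\qquad \sum_{i\ge1}\Big(\frac1\lambda-\frac1{\lambda_i}\Big)\le\frac1{p\lambda}. \tag{30}$$

Finally, $n\ge pN$ gives $|b_i|\le(|d_i|+\sqrt S)/(2N\lambda^2)$, and hence

$$\langle b_i^2\rangle^{1/2}\le\sqrt S/(N\lambda^2). \tag{31}$$

#### A.3.5 A Lyapunov function

Let $\mathcal L$ be the diffusion generator with the drift and covariance of (27) and (29) per unit of $\gamma$, with remainders and truncation omitted. Let $\mathcal QF$ be the corresponding variance rate of a function $F$. Thus $\mathcal L(\phi\circ F)=\phi'(F)\mathcal LF+\frac12\phi''(F)\mathcal QF$. From here on, positive constants $c$ and $C$ depend only on $p$.

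Put $H=160/\delta$ and $K=\langle\lambda_ia_i^2\rangle$. For a constant $\Theta\ge1$, define

$$V=K+H\Big(\Theta\lambda-\frac3p\log\lambda-\log S\Big),\qquad \Phi=e^{V/16}.$$

**Lemma 4.** *There are $\Theta$ and $N_p$, depending only on $p$, such that for $N\ge N_p$ and all states with $S>0$ satisfying (30),*

$$\mathcal L\Phi\le C-c\,\Phi,\qquad \max\{A,S^{-1},\lambda,\lambda^{-1}\}\le C\,\Phi^{16/H}.$$

*Proof.* **The spread.** Split the noise into three parts:

$$\sqrt NM_i=p\sum_jd_j\xi_j+qd_i(\xi_i-\bar\xi_i)+\sum_j(B_{ij}-P_{ij})(a_j-\bar a_i)\xi_j. \tag{32}$$

The third parts come from message loss. They are uncorrelated across agents, and uncorrelated with the first two parts of every agent. The third part of $M_i$ has variance

$$q\big(J_i-(a_i-\bar a_i)^2/N\big)\in\big[pqS-d_i^2/N,\ S\big].$$

By (30), the expected empirical variance of $(M_i/\lambda_i)_i$ is therefore at least $(pq-C/N)S/\lambda^2$. This is the second-order term in $\mathcal LS$, since $W$ does not affect $S$.

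For the first-order terms, (26) and (30) give $\sum_i|J_i/\lambda_i-pS/\lambda|\le CS/\lambda$. Using $\langle d_i\rangle=0$ and $|d_i|\le\sqrt{NS}$, we get

$$\Big\langle\frac{d_iJ_ia_i}{\lambda_i}\Big\rangle=\Big\langle\frac{J_id_i^2}{\lambda_i}\Big\rangle+\langle a_i\rangle\Big\langle d_i\Big(\frac{J_i}{\lambda_i}-\frac{pS}\lambda\Big)\Big\rangle\le\frac{S^2}\lambda+\frac{CS}\lambda\sqrt{\frac{SA}N}.$$

By (31), $|\langle d_ib_i\rangle|\le S/(N\lambda^2)$.

Each part of (32) contributes at most $2S/(\lambda\sqrt N)$ to the standard deviation of $\langle d_iM_i/\lambda_i\rangle$. For the first part, this follows from $|\langle d_i/\lambda_i\rangle|\le\sqrt{S/N}/(p\lambda)$. For the second it follows from the triangle inequality, and for the third from uncorrelatedness. Hence

$$\mathcal Q\log S\le\frac C{N\lambda^2},\qquad \mathcal L\log S\ge\frac{pq-C/N}{\lambda^2}-\frac{2S}\lambda-\frac C\lambda\sqrt{\frac{SA}N}. \tag{33}$$

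**The error.** Since $\mathbb EM_i^2=J_i$ and $W$ is independent of $M_i$,

$$\mathcal L(\lambda_ia_i^2)=-(J_i+\lambda_i^2)a_i^2+J_i/\lambda_i+\lambda_i-2\lambda_ia_ib_i.$$

Let $\mathcal D=\langle(J_i+\lambda_i^2)a_i^2\rangle\ge(pS+\lambda^2)A$. Equations (30) and (31), and Jensen's inequality, give

$$\mathcal LK\le-\mathcal D+\frac S\lambda+C\lambda+\frac{C\sqrt{SA}}{N\lambda},\qquad \mathcal QK\le4\mathcal D. \tag{34}$$

**The combination.** We have $\mathcal L\lambda=pS-\lambda^2$ and $\mathcal L\log\lambda=pS/\lambda-\lambda$. In the resulting bound for $\mathcal LV$, the terms in $S/\lambda$ have total coefficient $1-H\le0$. Moreover,

$$\frac{CH}\lambda\sqrt{\frac{SA}N}\le\frac{\mathcal D}4+\frac{C'H^2}{N\lambda^2},\qquad \frac{\mathcal QV}{32}\le\frac{\mathcal D}4+\frac{C'H^2}{N\lambda^2},$$

where $C'$ depends only on $p$. For $N\ge N_p$ with $N_p$ large enough, (33) and (34) therefore give

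$$\frac{16\mathcal L\Phi}\Phi=\mathcal LV+\frac{\mathcal QV}{32}\le-\frac{\mathcal D}2+H\Big(\Theta S-\Theta\lambda^2+C\lambda-\frac{pq}{2\lambda^2}\Big).$$

Here $C$ does not depend on $\Theta$. Choose $\Theta\ge1$ so that $C\lambda\le\Theta\lambda^2/2+pq/(4\lambda^2)$ for all $\lambda>0$. Then

$$\frac{16\mathcal L\Phi}\Phi\le-\frac12(pS+\lambda^2)A+H\Theta S-\frac{Hpq}4(\lambda^2+\lambda^{-2}).$$

The right side is at most $-Hpq/4$ unless

$$\frac12(pS+\lambda^2)A+\frac{Hpq}8(\lambda^2+\lambda^{-2})\le H\Theta S.$$

Since $A\ge S$, this inequality bounds $A$ and confines $S$ and $\lambda$ to compact subsets of $(0,\infty)$ that depend only on $p$. There, $K\le(1+1/p)\lambda A$ is bounded, so $\Phi$ and $\mathcal L\Phi$ are bounded above. This proves the first claim.

For the second claim, write

$$V=\frac K2+\Big(\frac K2-H\log(\lambda S)\Big)+H\Big(\Theta\lambda-\Big(\frac3p-1\Big)\log\lambda\Big).$$

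Since $K\ge\lambda A\ge\lambda S$, the second term is at least $H\log^+(1/(\lambda S))-C$. The third is at least $2H|\log\lambda|-C$. Therefore

$$V\ge H\big(\log^+K+\log^+(1/S)+|\log\lambda|\big)-C.$$

Together with $A\le K/\lambda$, this proves the claim. □

#### A.3.6 Completion of the proof

By Lemma 3 and its extension to $t_2$, the variable $\Phi_{t_2}$ is bounded in probability. We stop at $t_2$ if $\Phi_{t_2}>\mathsf L$, and later if $\Phi>\omega^{-5}$. Let $\zeta\le T+1$ be the first of all the stopping times introduced.

For $t_2\le t<\zeta$, Lemma 4 gives

$$A,\ S^{-1},\ \lambda^{\pm1}\le C\omega^{-80/H}=C\Gamma^{1/2}. \tag{35}$$

A step changes the slow variables by $O_*(\omega^4)$. Along this step, the derivatives of $\Phi$ up to order three are $O_*(\Phi)$. Taylor's formula, (27), (29), and $\gamma\ge\omega^8/\Gamma$ give

$$\mathbb E_t\Delta\Phi=\gamma\mathcal L\Phi+O_*(\omega^{8.5})\Phi\le\gamma\,(C-c\,\Phi/2).$$

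A standard planar Gaussian has $\mathbb Er^{-2/3}<\infty$. Summing up to $\zeta$ therefore yields

$$\mathbb E[\Phi_\zeta\mathbf 1_{\zeta>t_2}]+\frac c2\,\mathbb E\sum_{t_2\le t<\zeta}\gamma_t\Phi_t\le\mathsf L+CN^{1/3}\omega^8T. \tag{36}$$

The right side is $O(\omega^{-4})$. So the probability of stopping because $\Phi>\omega^{-5}$ is $O(\omega)$.

We now check the bounds in (14).

- The sequence $\theta_t$ has the law of a stationary planar Ornstein–Uhlenbeck process sampled on a bounded time interval. Such a path almost surely stays away from zero and infinity. Since $\Gamma\to\infty$, the bounds on $r$ hold with high probability.
- Equations (28), (30), and (35) give $(v_i/\omega^4)^{\pm1}=O(\Gamma^{7/6})$ and $|\alpha_i-x^*|=O(\Gamma\omega^2)$. Times up to $t_2$ were treated after (22).
- By (15) and (18),
$$\Delta(\varphi_i-x^*)=-ns_*(\varphi_i-x^*)+s_*\sum_jP_{ij}(x_j-x^*)+[10,6].$$
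Since $|x_j-x^*|\le2\Gamma^2\omega^2$ by (17), Lemmas 2 and 3 give $|\varphi_i-x^*|\le3\Gamma^2\omega^2$ from time $t_1$, with high probability.
- Equation (20) and $\eta_i=O_*(\omega^3)$ give $|e_i|\le2\Gamma^3\omega^2$.

Each of the last four bounds in (14) thus holds with a factor of two to spare, and one step cannot cross that margin. Let $G_\epsilon$ be the event that $\zeta=T+1$ and truncation changes nothing. We have shown that $\Pr(G_\epsilon)\to1$.

It remains to bound the regret, which is $\mathrm{reg}_{i,t}=r(1-\cos(x_i-x^*))$. Since $H\ge32$, Lemma 4 gives $A^2\le C\Phi$. By (17), for $t_2\le t<\zeta$,

$$\langle\mathrm{reg}_{i,t}\rangle\le rh^2A+O_*(\omega^6)\le(\epsilon/N)^{1/3}\big(1+Cr^{-2/3}\Phi\big)+O_*(\omega^6).$$

By (36), $\mathbb E\sum_{t_2\le t<\zeta}r_t^{-2/3}\Phi_t\le CT$ for small $\epsilon$. The rounds before $t_2$ contribute $O(t_2/T)=O(\omega^{5.5})$ to the expected average regret. Since $\epsilon^{1/3}=\omega^4$, both remainders are $o(\epsilon^{1/3})$. Hence

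$$\mathbb E[\bar R\,\mathbf 1_{G_\epsilon}]\le C_p(\epsilon/N)^{1/3}$$

for all sufficiently small $\epsilon$. □
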